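# Stationarity Suffices: A Strict-Saddle Theorem at Any Depth for Centralized and Federated Learning via Intermediate Supervision and Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theory for intermediate supervision and regularization (ISR) shows that centralized learning (CL) and federated learning (FL) reach stationary points. It does not say whether those points are good. We answer this question for networks with noisy supervised layers, at any depth and on any data distribution. We prove (i) a strict-saddle theorem: with $M$ equally weighted heads of width $N$ and an objective of size $O(M)$, every second-order stationary point makes every head optimal for its own stage up to $O(\sqrt{M/N})$, whatever the later stages compute; (ii) that CL, FL and hybrid training reach such a point in polynomial time under arbitrary client heterogeneity, when the loss is softly capped; (iii) that, for a gated network with distributional heads, every such point gives a multicalibrated predictor, which learns every monotone single-index model under every input distribution; and (iv) that the rate is attained, and that the guarantees fail without the noise or without the intermediate heads.

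## 1 Introduction

Attaching auxiliary heads to hidden layers is an established way to train deep networks [2], [3]. The OmniISR framework of Kou et al. [1] combines such heads with an entropy regularizer and runs the resulting objective in CL, FL and hybrid modes. Its theory bounds the gradient norm and the time needed to leave a strict saddle. Both bounds apply equally when the intermediate heads are removed. This leaves the main question open: *what does intermediate supervision guarantee about the network that training returns?* Three obstacles stand in the way.

**First, the saddles of deep networks need not be strict.** Even deep linear networks have poor stationary points without negative curvature [4]. An escape-time bound says nothing about them.

**Second, the heads compete.** A hidden layer receives gradients from its own head and from all later heads. These gradients can cancel while its own head is still poor. Decreasing the head weights geometrically suppresses the competition, but at a cost exponential in depth.

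**Third, a guarantee for one stage must pass to the next.** Depth is useful only if a stage can refine the previous prediction. That prediction is unbounded, and rare large values obstruct the comparison.

We overcome these obstacles with three ingredients.

1. **A linear head on every stage** allows a new feature to be written and read by one second-order perturbation.
2. **Noise of random level** hides that perturbation from the rest of the network. Averaged over $N$ channels, the curvature of any nonnegative downstream loss is at most $2/N$ times its mean.
3. **Regularization** keeps the average channel quiet. A soft cap on the per-example loss controls the rare large predictions.

The contributions are as follows.

- We prove that every second-order stationary point below a fixed objective level is stagewise optimal (Theorem 1). The stages may be arbitrary subnetworks, and the bound contains no Lipschitz constant of the network.
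- We show that such a point is found in polynomial time in all three training modes (Theorem 2).
- We derive multicalibration from stationarity alone, with one label and no structural assumption on the data (Theorem 3). To our knowledge, this is the first proof that joint gradient training of a deep network yields multicalibration.
- We show that the rate is sharp and that both noise and intermediate heads are needed (Theorem 6).

Section 2 reviews related works, Section 3 gives the model and the guarantees, and Section 4 concludes. All proofs are in the appendices.

## 2 Related Works

### 2.1 Loss Landscapes of Deep Networks

Under suitable conditions, local minima of residual networks are no worse than linear predictors on the input or on the last block's features [5]–[7]. The representations at a critical point need not improve with depth [7]. Stronger conclusions are known when the network has as many skip-connected neurons as training examples [8]. We borrow from this literature the device of perturbing a linear layer together with the head that reads it. Our new step makes that device work at an interior layer followed by an arbitrary network.

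### 2.2 Intermediate Supervision and Layerwise Training

Layerwise training admits boosting guarantees [9] and provably learns deep hierarchical targets [10], [11]. It avoids competition between heads by freezing the earlier layers. Joint training has been analyzed for structured data at fixed or slowly growing depth [12], [13]. Theorem 1 gives joint training the per-stage guarantee on which layerwise arguments rest, without assumptions on the data.

### 2.3 Multicalibration

Multicalibration [14] requires a predictor to remain calibrated when examples are reweighted by functions in a class. It implies simultaneous optimality for convex losses [15], [16], and it is related to learning single-index models [18], [19]. It is normally obtained from a dedicated boosting procedure, whose update and potential argument we reuse. The closest result to Theorem 3 is that of Błasiok et al. [17]: for most network sizes, *global* minimizers of the squared loss are multicalibrated. Their auditors are smaller networks, whereas ours are linear in a fixed embedding. Our result concerns stationary points, which can be found efficiently.

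### 2.4 Unified Centralized and Federated Learning

We use the hybrid update of [1] with FedAvg [21] as its federated part. Perturbed gradient descent finds second-order stationary points [22], [23], also with inexact gradients [24]. Appendix B adapts these arguments.

## 3 Methodology

Table 1 lists the notation. Unmarked norms are Euclidean or Frobenius norms.

**Table 1. Key notations.**

| Symbol | Description |
|---|---|
| $M,\ N,\ K$ | Number of stages, channels per stage, outputs per head |
| $\mu_m,\ z_m,\ f_m$ | Clean activation, noisy activation, head output |
| $W_m,\ V_m$ | Last linear layer and head of stage $m$ |
| $u,\ U_m$ | Loss of one example, and its part incurred before stage $m$ |
| $\lambda\ge1$ | Regularization weight and objective level |
| $q\ge 0$ | Inverse height of the loss cap |

### 3.1 The Noisy ISR Mechanism

#### 3.1.1 Architecture

For $m=1,\dots,M$, stage $m$ computes

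$$\mu_m=W_m\phi_m+h_m,\qquad z_m=\mu_m+\xi_m\in\mathbb R^N,\qquad f_m=V_mz_m\in\mathbb R^K. \tag{1}$$

The features $\phi_m$ and the skip term $h_m$ are arbitrary functions of $(x,z_1,\dots,z_{m-1})$. They may have trainable parameters of their own, but $W_m$ and $V_m$ occur only in (1). The noise is present in training and in prediction:

$$\xi_m=\sqrt{s_m}\,g_m,\qquad g_m\sim\mathcal N(0,I_N),\qquad s_m-1\sim\mathrm{Exp}(1).$$

All these variables are independent of one another and of the data.

Our applications use the **gated network**, in which $z_0=0$, $h_m=0$ and

$$\phi_m=(1,x)\otimes(1,z_{m-1}). \tag{2}$$

Its only parameters are the matrices $W_m$ and $V_m$.

#### 3.1.2 Objective

Define

$$u_m=\ell_m(f_m,y)+\frac{\lambda}{2N}\|\mu_m\|^2,\qquad u=\sum_{m}u_m,\qquad U_m=\sum_{j<m}u_j,$$

$$\mathcal L(\theta)=\mathbb E\,\Psi(u)+\frac12\sum_m\|V_m\|^2,\qquad \Psi(u)=\int_0^ue^{-qv}\,dv. \tag{3}$$

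For $q=0$, the objective is a plain sum of head losses and regularizers. With cross-entropy, the head losses are the mutual-information losses of [1]. The activity penalty is, up to centering and an additive constant, the second-order expansion of the negative-entropy regularizer of [1]. Together with noise, it is familiar from the variational information bottleneck [25].

For $q>0$, the function $\Psi$ softly caps each example's loss at $1/q$, as in tilted risk minimization [26]. Put $w=e^{-qu}$ and $\tilde{\mathbb E}X=\mathbb E[wX]$. If $\mathcal L(\theta)\le\lambda$, then $\mathbb E(1-w)\le q\lambda$, so

$$|\tilde{\mathbb E}X-\mathbb EX|\le q\lambda\quad\text{whenever }|X|\le1. \tag{4}$$

### 3.2 Three Working Modes

Let the data distribution be $\mathcal D=\alpha\mathcal D_{\rm cloud}+(1-\alpha)\sum_ip_i\mathcal D_i$, where the $p_i$ are client weights. The choices $\alpha=1$, $\alpha=0$ and $0<\alpha<1$ give the CL, FL and hybrid modes.

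For $q>0$, we estimate the gradient of $\mathbb E\Psi(u)$ by the likelihood-ratio formula [27]

$$\hat g=w\Big(\partial_\theta u-\frac1q\sum_m\frac{(\partial_\theta\mu_m)^\top\xi_m}{s_m}\Big), \tag{5}$$

where $\partial_\theta$ holds $z_1,\dots,z_M$ fixed. Its mean is the full gradient, including all interactions between stages.

In each round, the server averages (5) over a batch of $b$ cloud examples to obtain $g_{\rm CL}$. Each client takes $E$ local steps using (5), with batch size $b$ and step size $\eta_{\rm loc}$, and ends at $\theta^i$. With $g_{\rm FL}=\sum_ip_i(\theta_t-\theta^i)/(E\eta_{\rm loc})$, the update is

$$\theta_{t+1}=\theta_t-\eta\Big(\alpha g_{\rm CL}+(1-\alpha)g_{\rm FL}+\nabla\tfrac12\textstyle\sum_m\|V_m\|^2\Big)+\tau\zeta_t,\qquad\zeta_t\sim\mathcal N(0,I). \tag{6}$$

All stages are updated simultaneously with the same step size.

### 3.3 Theoretical Guarantees

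#### 3.3.1 Common Assumptions

**Assumption 1 (Growth).** We have $\|x\|\le1$. The maps $\phi_m$ and $h_m$ are measurable and grow at most polynomially.

**Assumption 2 (Convex Heads).** Each $\ell_m(\cdot,y)$ is nonnegative, convex and $C^3$. Its second and third derivatives have operator norm at most $\beta$, where $\beta\ge1$. The values $\ell_m(0,y)$ are bounded.

For $0\le\gamma\le1$, a point is a **$\gamma$-second-order stationary point ($\gamma$-SOSP)** if $\|\nabla\mathcal L\|\le\gamma$ and $\nabla^2\mathcal L\succeq-\gamma I$. We need these conditions only in the coordinates $(W_m,V_m)_m$.

#### 3.3.2 Stagewise Optimality

A *comparator* for stage $m$ is a function $\psi=C\phi_m$, where $C$ is any matrix with $K$ rows. It has *size* $B$ if $\|\psi\|\le Be^{qU_m/2}$ almost surely. For $q=0$ this means that $\psi$ is bounded by $B$. For $q>0$ it allows polynomial growth in the earlier losses.

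**Theorem 1 (Strict-Saddle Property at Any Depth).** *Under Assumptions 1–2, let $q\ge0$ and let $\theta$ be a $\gamma$-SOSP with $\mathcal L(\theta)\le\lambda$. For every stage $m$ and every comparator $\psi=C\phi_m$ of size $B$,*

$$\tilde{\mathbb E}\,\ell_m(f_m,y)\le\tilde{\mathbb E}\,\ell_m(\psi,y)+\underbrace{14B\sqrt{\frac{K\beta\lambda}{N}}}_{\text{competition}}+\underbrace{4\|C\|\sqrt{K\beta\gamma}+\frac{\gamma^2}4}_{\text{optimization}}. \tag{7}$$

Equivalently, any point of the sublevel set at which some head violates (7) has a gradient larger than $\gamma$ or curvature below $-\gamma$.

**Remark 1 (Role of $M$).** Suppose the head losses at zero are $O(1)$ and $h_m=0$. Then the zero initialization has objective $O(M)$, so we may take $\lambda=O(M)$. The competition term is then $O(\sqrt{M/N})$. It does not depend on the input dimension or the sample size, or on how strongly later stages amplify their inputs.

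#### 3.3.3 Convergence in the Three Modes

**Theorem 2 (CL, FL and Hybrid Convergence).** *Under Assumptions 1–2, let $0<q\le1$. Suppose $\phi_m$ and $h_m$ have no trainable parameters and $\|\phi_m\|\le G(1+\|z_{m-1}\|)$. Let $\mathcal L(\theta_0)\le\lambda-1$ and $\gamma,\delta\in(0,1)$.*

*There are choices of $T,b,1/\eta,1/\eta_{\rm loc},1/\tau$, polynomial in $\dim\theta,G,\beta,\lambda,E,1/q,1/\gamma,1/\delta$, with the following property. For all cloud and client distributions and every $\alpha$, an iterate drawn uniformly from equally spaced checkpoints among the first $T$ rounds of (6) is a $\gamma$-SOSP with $\mathcal L\le\lambda$, with probability at least $1-\delta$.*

The gated network satisfies the hypotheses with $G=\sqrt2$. The conclusion concerns the population objective under $\mathcal D$, so no separate generalization bound is needed.

#### 3.3.4 Multicalibration on Arbitrary Data

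Let $y\in[0,1]$. Let $\mathcal C$ consist of the functions $c(x)=a_0+\langle a,x\rangle$ with $|a_0|+\|a\|\le1$. Here $x$ may be any fixed embedding of the raw input. Fix an integer $n\ge1$ and the grid $\mathcal T=\{0,1/n,\dots,1\}$. A randomized predictor $\hat p\in\mathcal T$ has multicalibration error

$$\mathrm{MC}(\hat p)=\sum_{t\in\mathcal T}\max_{c\in\mathcal C}\mathbb E\big[\mathbf 1\{\hat p=t\}(y-t)c(x)\big].$$

We give each head one output per grid point, so $K=n+1$. Let $\pi(f)$ be a point of the probability simplex nearest to $f$ in the $\ell_1$ norm, and put $d(f)=\|f-\pi(f)\|_1$. Head $m$ predicts by sampling from $\pi(f_m)$. Define

$$\ell^\circ(f,y)=\sum_tf_t(t-y)^2+\Lambda\,d(f),\qquad\varepsilon=\frac1{12n^2},\qquad\Lambda=1+\frac2\varepsilon. \tag{8}$$

Every head is trained with the loss $\ell$ obtained by convolving $\ell^\circ$ in $f$ with $\mathcal N(0,\sigma^2I)$, where $\sigma=\varepsilon/((\Lambda+1)K)$.

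**Theorem 3 (Every SOSP Is Multicalibrated).** *Take the gated network with $M=4n^2+1$, $\lambda=M(\Lambda+1)+1$ and $q=\varepsilon/\lambda$. There is a polynomial $N_0(n)$ such that the following holds for every distribution with $\|x\|\le1$ and $y\in[0,1]$. If $N\ge N_0(n)$, $\gamma\le1/N_0(n)$, and $\theta$ is a $\gamma$-SOSP with $\mathcal L(\theta)\le\lambda$, then*

$$\frac1{M-1}\sum_{m=1}^{M-1}\mathrm{MC}(\hat p_m)\le\frac1n.$$

*In particular, the predictor $\hat p$ that exits at a uniformly random head $m<M$ satisfies $\mathrm{MC}(\hat p)\le1/n$. For $N=\lceil N_0(n)\rceil$, training from zero in any of the three modes finds such a point with probability $1-\delta$, in time polynomial in $n$, $\dim x$, $E$, $1/\delta$ and the number of clients.*

Known reductions [15], [16], [18] turn this into learning guarantees.

**Corollary 4 (Omniprediction and Single-Index Models).** *Let $\hat p$ be as in Theorem 3.*

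*(a) Suppose $y\in\{0,1\}$, and let $\varrho(y,\cdot)$ be any differentiable, convex, 1-Lipschitz loss on $[-1,1]$. Let $k_t$ minimize $t\varrho(1,\cdot)+(1-t)\varrho(0,\cdot)$. Then*

$$\mathbb E\varrho(y,k_{\hat p})\le\min_{c\in\mathcal C}\mathbb E\varrho(y,c(x))+4/n.$$

*(b) Suppose $\mathbb E[y\mid x]=F(c(x))$, where $c\in\mathcal C$ and $F:[-1,1]\to[0,1]$ is an unknown nondecreasing $\kappa$-Lipschitz function. Then*

$$\mathbb E\big(\hat p-F(c(x))\big)^2\le(2\kappa+1)/n.$$

Part (b) includes a single ReLU neuron, a standard example of a target that random features cannot learn efficiently [20]. It also covers covariate shift between the cloud and the clients. A component of $\mathcal D$ with weight $p$ has error at most $(2\kappa+1)/(np)$, which tends to zero in all three modes.

#### 3.3.5 Convergence in Depth

With ordinary squared-loss heads, the network matches iterative linear solvers.

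**Corollary 5 (Linear Solvers).** *Suppose $\|x\|,\|y\|\le1$ and $y=A(x)y+v(x)$, where $A$ and $v$ are affine in $x$ with coefficient norms at most $S$. Suppose $\|A(x)\|_{\rm op}\le\rho\le1$ almost surely. For $\varepsilon\in(0,1)$, take the gated network with $\ell_m=\frac12\|f-y\|^2$, $\lambda=M+1$ and $q=\varepsilon/(2\lambda)$. If $N$ and $1/\gamma$ exceed a polynomial in $M,K,S,1/\varepsilon$, then every $\gamma$-SOSP with $\mathcal L\le\lambda$ satisfies*

$$\mathbb E\min\{1,\|f_M-y\|^2\}\le\rho^{2M}+\varepsilon.$$

#### 3.3.6 Necessity of the Ingredients

**Theorem 6 (Converses).**

*(a) Let $q=0$ and $N\ge12\lambda$. There is an instance with $K=\beta=1$ in which a comparator of size 1 has zero risk, while every global minimizer has risk at least $\sqrt{\lambda/(12N)}$.*

*(b) Let $q=0$ and remove the noise. For every $N$, there is a two-stage instance in which a comparator of size 1 for the first stage has zero risk, while that head has risk $1/2$ at every global minimizer.*

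*(c) There is a target satisfying Corollary 5 with $\rho=1/\sqrt2$ for which output-only supervision fails. If $\ell_m\equiv0$ for $m<M$, then for all $M\ge2$, $N\ge1$ and $q\in[0,1]$ the gated network has an exact SOSP with $\mathcal L\le\lambda$ and $\|f_M-y\|^2\ge1/4$ almost surely.*

### 3.4 Comparison among Guarantees

**Table 2. What is guaranteed, and at which points.**

| Work | Points covered | Data | Guarantee |
|---|---|---|---|
| [1] | Iterates of joint training | Arbitrary | Small gradient |
| [5]–[7] | Local minima | Arbitrary | No worse than a linear predictor |
| [10], [11] | Output of layerwise training | Hierarchical | Small error |
| [17] | Global minimizers | Arbitrary | Multicalibration |
| This paper | All SOSPs in a sublevel set | Arbitrary | Stagewise optimality, multicalibration |

## 4 Conclusion

Intermediate supervision gives stationarity a statistical meaning.

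1. With noisy stages, competition between heads is controlled by the ratio of total loss to width.
2. Joint training therefore inherits the per-stage guarantee of layerwise training, in all three modes.
3. For gated networks, this yields multicalibration on arbitrary data.

The results have limits. Stagewise optimality is weaker than global optimality. Our objective differs from that of [1] in its noise and regularizers, and Theorems 2–3 and the corollaries also need the cap. Theorem 3 uses a special head. The polynomial exponents are large, and we claim no communication savings from local steps. Finally, the running time is proved for estimator (5), since the variance of ordinary backpropagation may grow exponentially with depth.

## Appendix A: Proof of Theorem 1

Fix $m$ and drop that index, except that $u$ still denotes the total loss. Write $A=\lambda\|\mu\|^2/(2N)$ and $r=\nabla_f\ell(f,y)$. The *past* is $(x,y,z_1,\dots,z_{m-1})$. It determines $U$, $\mu$, $A$ and $\psi$.

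**Step 1: moment bounds.** For $v\ge0$ we have $ve^{-qv}\le\Psi(v)$ and $ve^{-qv/2}\le2\Psi(v)$. A nonnegative $\beta$-smooth function satisfies $\|r\|^2\le2\beta\ell$. Moreover, $\mathbb E\Psi(u)\le\lambda$, $u\ge U+A$ and $\mathbb E\|\xi\|^2=2N$. These facts give $\tilde{\mathbb E}\|\mu\|^2\le2N$ and

$$\tilde{\mathbb E}\|z\|^2\le8N,\quad\mathbb E\big[e^{-qA/2}\|\mu\|^2\big]\le4N,\quad\mathbb E\big[w^{1/2}\|r\|^2\big]\le4\beta\lambda,\quad w\|\psi\|^2\le B^2e^{-qA}. \tag{9}$$

**Step 2: the noise hides an average channel.** Let $J\ge0$ have polynomial growth, fix $\mu$, and put $\Gamma(s)=\mathbb E_gJ(\mu+\sqrt s\,g)$. Differentiating the Gaussian density gives

$$2\Gamma'(s)=\mathbb E_g\big[J(\mu+\sqrt s\,g)(\|g\|^2-N)/s\big].$$

Integration by parts against the density $e^{1-s}$ on $[1,\infty)$ yields

$$\mathbb E\Big[J(\mu+\xi)\frac{\|g\|^2-N}{s}\Big]=2\big(\mathbb E\Gamma(s)-\Gamma(1)\big)\le2\,\mathbb EJ(\mu+\xi). \tag{10}$$

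Apply this conditionally on the past, with $J(z)=\mathbb E[\Psi(u)-\Psi(U)\mid\text{past},z]$. This is valid because later stages see $s$ only through $z$. Since

$$\|\psi\|^2\big(\Psi(u)-\Psi(U)\big)=\|\psi\|^2e^{-qU}\Psi(u-U)\le B^2\Psi(u),$$

we obtain

$$\mathbb E\Big[\|\psi\|^2\big(\Psi(u)-\Psi(U)\big)\frac{\|g\|^2-N}{s}\Big]\le2B^2\lambda. \tag{11}$$

**Step 3: the perturbation.** Fix real numbers $a,b$, an output $k$ and a channel $c$. Let $C_k$ be row $k$ of $C$, and move along

$$V(t)=V+ta\,e_ke_c^\top,\qquad W(t)=W+tb\,e_cC_k.$$

This shifts $\mu$ by $tb\psi_ke_c$. We keep all the $z_j$ fixed and account for the shift by the likelihood ratio

$$Z_t=\exp\big(tb\psi_k\xi_c/s-t^2b^2\psi_k^2/(2s)\big).$$

Let $u(t)$ be the loss at the new parameters and the fixed $z_j$. Because $\mathbb E[Z_t\mid\text{past}]=1$, the first term of (3) equals $\mathbb E\Psi(U)+\mathbb E[Z_t(\Psi(u(t))-\Psi(U))]$. Conditionally on the past, this is a Gaussian average of a function of polynomial growth. Its derivatives grow polynomially in the past, so we may differentiate under the expectation. At $t=0$,

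$$u'=ar_kz_c+\tfrac\lambda Nb\psi_k\mu_c,\qquad u''=a^2\partial_k^2\ell\,z_c^2+\tfrac\lambda Nb^2\psi_k^2,$$

$$Z'=b\psi_k\xi_c/s,\qquad Z''=b^2\psi_k^2(g_c^2-1)/s.$$

Since $\Psi'(u)=w$ and $\Psi''\le0$,

$$-\gamma\big(a^2+b^2\|C_k\|^2\big)\le\mathcal L''(0)\le a^2+\mathbb E\big[wu''+2wu'Z'+(\Psi(u)-\Psi(U))Z''\big]. \tag{12}$$

**Step 4: averaging.** Sum (12) over $k$ and average over $c$. Define

$$\chi=\frac{\langle z,\xi\rangle}{sN}=\frac{\|g\|^2}N+\frac{\langle\mu,g\rangle}{\sqrt s\,N},\qquad X=\tilde{\mathbb E}\big[\langle r,\psi\rangle\chi\big].$$

We bound the three terms in the expectation.

- By (9), $wu''$ contributes at most $8K\beta a^2+b^2B^2\lambda/N$.
- The term $2wu'Z'$ contributes $2abX+2b^2\frac\lambda N\tilde{\mathbb E}\big[\|\psi\|^2\langle\mu,g\rangle/(\sqrt sN)\big]$. By (9), the last expectation is at most $B^2\mathbb E[e^{-qA}\|\mu\|]/N\le2B^2$.
- By (11), the $Z''$ term contributes at most $2b^2B^2\lambda/N$.

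Using $\gamma\le1\le\beta$, we get, for all $a$ and $b$,

$$0\le10K\beta a^2+2abX+b^2\big(7B^2\lambda/N+\gamma\|C\|^2\big).$$

The discriminant is therefore nonpositive:

$$|X|\le B\sqrt{70K\beta\lambda/N}+\|C\|\sqrt{10K\beta\gamma}.$$

**Step 5: conclusion.** We have $\mathbb E[(\chi-1)^2\mid\text{past}]\le2/N+\|\mu\|^2/N^2$. As $w^{1/2}\le e^{-qA/2}$, (9) gives $\mathbb E[w^{1/2}(\chi-1)^2]\le6/N$. Also $w\|\psi\|\le Bw^{1/2}$. By Cauchy–Schwarz,

$$\big|X-\tilde{\mathbb E}\langle r,\psi\rangle\big|\le B\sqrt{24\beta\lambda/N}.$$

Hence $|\tilde{\mathbb E}\langle r,\psi\rangle|\le14B\sqrt{K\beta\lambda/N}+4\|C\|\sqrt{K\beta\gamma}$.

First-order stationarity gives $\tilde{\mathbb E}\langle r,f\rangle+\|V\|^2=\langle\nabla_V\mathcal L,V\rangle\le\gamma\|V\|$, so $\tilde{\mathbb E}\langle r,f\rangle\le\gamma^2/4$. Finally, convexity gives $\ell(f,y)-\ell(\psi,y)\le\langle r,f-\psi\rangle$. This proves (7). ∎

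## Appendix B: Proof of Theorem 2

Here "poly" means a polynomial of absolute degree in the quantities listed in the theorem.

**Step 1: smoothness.** Given $x,y$ and the $s_m$, write $\mathbb Ew$ as a constant times $\int e^{-\Phi}\,dz_1\cdots dz_M$, where

$$\Phi=qu+\sum_m\frac{\|z_m-\mu_m\|^2}{2s_m}.$$

For fixed $z$'s, both $\mu_m$ and $f_m$ are affine in $\theta$. Put $Y=1+u+\sum_m\|\xi_m\|$. Then

$$\|\mu_m\|^2\le2Nu/\lambda,\qquad\|z_m\|\le\|\mu_m\|+\|\xi_m\|,\qquad\|\nabla\ell_m\|^2\le2\beta u.$$

So the first three $\theta$-derivatives of $\Phi$ are at most $\mathrm{poly}\cdot Y^3$, and those of $e^{-\Phi}$ are at most $\mathrm{poly}\cdot Y^9e^{-\Phi}$. For each constant $j$ we have $wu^j\le(j/q)^j$, and the noise has polynomially bounded moments of order $j$. Thus $\mathbb E[wY^j]\le\mathrm{poly}$, uniformly in $\theta,x,y$.

By Taylor's formula and Fubini's theorem, $\mathbb E\Psi(u)=(1-\mathbb Ew)/q$ has a poly-Lipschitz gradient and Hessian under every data distribution. Moreover, (5) equals $w\,\partial_\theta\Phi/q$. It is therefore unbiased, with second moment at most $\bar G^2=\mathrm{poly}$. Let $L_1,L_2\ge1$ be common Lipschitz constants for these gradients and Hessians, and for those of $\mathcal L$.

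**Step 2: the three modes.** Each local iterate is within $E\eta_{\rm loc}\bar G$ of $\theta_t$ in root mean square. So (6) has the form

$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)+n_t,\qquad n_t=-\eta e_t+\tau\zeta_t.$$

Given the history, $e_t$ has root mean square at most $\iota=\bar G/\sqrt b+L_1E\eta_{\rm loc}\bar G$. We can make $\iota$ any prescribed inverse polynomial.

**Step 3: parameters.** Put $p=\dim\theta$, $\eta=1/L_1$, $\nu=2\tau\sqrt p$, $R=20T_0\sqrt\lambda/\delta$ and $r=R\nu$. Choose an integer $T_0=\mathrm{poly}$ with $(1+\eta\gamma)^{T_0-1}>40R\sqrt p$. Then choose $\tau=1/\mathrm{poly}$ so small that

$$r\le\eta\gamma,\qquad\eta T_0L_2r^2\le\tau/20,\qquad\nu^2T_0\le\eta\delta.$$

Take $\iota\le\tau/(400\eta T_0)$, so that $\mathbb E\|n_t\|^2\le\nu^2$ given the history. Let $T$ be the largest multiple of $T_0$ not exceeding $\eta\delta/\nu^2$. The checkpoints are $0,T_0,\dots,T-T_0$.

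Smoothness gives

$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\frac\eta2\|\nabla\mathcal L(\theta_t)\|^2+\frac{\|n_t\|^2}{2\eta}. \tag{13}$$

The last terms have total expectation at most $\delta/2$. By Markov's inequality, all iterates satisfy $\mathcal L\le\lambda$ with probability at least $1-\delta/2$.

**Step 4: progress from a bad checkpoint.** Condition on a checkpoint that is not a $\gamma$-SOSP, and call it $\theta_0$ in this step. We claim that, with probability at least $0.7$,

$$\sum_{t<T_0}\|\nabla\mathcal L(\theta_t)\|^2\ge\frac{r^2}{4\eta^2T_0}. \tag{14}$$

If the gradient exceeds $\gamma$, this follows from $r\le\eta\gamma$. Otherwise, let $v$ be a unit eigenvector of the Hessian with eigenvalue $-\gamma'<-\gamma$, and put $\omega=1+\eta\gamma'$. Unrolling the update gives

$$\omega^{1-T_0}\langle v,\theta_{T_0}-\theta_0\rangle=\sum_{t<T_0}\omega^{-t}\langle v,\tau\zeta_t-\eta\nabla\mathcal L(\theta_0)\rangle-\eta\sum_{t<T_0}\omega^{-t}\langle v,e_t+o_t\rangle,$$

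where the Taylor remainder satisfies $\|o_t\|\le L_2\|\theta_t-\theta_0\|^2/2$. Each of the following events has probability at least $0.9$:

- The first sum, a Gaussian of variance at least $\tau^2$, has absolute value at least $\tau/10$.
- We have $\eta\sum_t\|e_t\|\le\tau/40$.
- We have $\sum_t\|n_t\|\le10T_0\nu\le r/2$.

Suppose all three hold. If the iterates stayed within distance $r$ of $\theta_0$, then $\eta\sum_t\|o_t\|\le\tau/40$. This would give $\|\theta_{T_0}-\theta_0\|\ge\omega^{T_0-1}\tau/20>r$, a contradiction. So the iterates leave that ball, and $\eta\sum_t\|\nabla\mathcal L(\theta_t)\|\ge r/2$. Cauchy–Schwarz gives (14).

**Step 5: counting.** Let $P$ be the probability that a uniformly random checkpoint is bad. Summing (13) and using (14) gives

$$P\cdot\frac T{T_0}\cdot\frac{r^2}{12\eta T_0}\le\lambda.$$

Since $T\ge\eta\delta/(2\nu^2)$, we get $P\le24\lambda T_0^2/(\delta R^2)\le\delta/2$. ∎

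## Appendix C: Proof of Theorem 3

**Step 1: the loss.** Let $e(y)$ have coordinates $(t-y)^2\in[0,1]$. Then

$$\ell^\circ(f,y)\ge\langle\pi(f),e(y)\rangle+(\Lambda-1)d(f)\ge0. \tag{15}$$

The function $\ell^\circ$ is convex and $(\Lambda+1)$-Lipschitz in the $\ell_1$ norm. Hence $\ell^\circ\le\ell\le\ell^\circ+\varepsilon$, and Assumption 2 holds with $\beta=\mathrm{poly}(n)$. Also $\mathcal L(0)\le M(\Lambda+1)=\lambda-1$.

**Step 2: the comparators.** Fix $m<M$ and functions $c_t\in\mathcal C$, one for each $t\in\mathcal T$. Let $P(x)$ be the column-stochastic matrix that moves $t$ to $t\pm1/n$, clipped to $[0,1]$, with probabilities $(1\pm c_t(x))/2$.

The entries of $P(x)$ are affine in $x$, and $f_m$ is linear in $z_m$. By (2), $\psi=P(x)f_m$ is therefore a comparator for stage $m+1$. Its coefficient norm is at most $2\sqrt K\|V_m\|\le2\sqrt{2K\lambda}$. By (15),

$$\|\psi\|\le\|f_m\|_1\le1+d(f_m)\le1+U_{m+1}\le(2/q)e^{qU_{m+1}/2},$$

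so its size is $2/q$. A constant vertex of the simplex is a comparator for every stage, with size and coefficient norm 1.

These bounds are polynomial in $n$ and independent of $N$. We can thus choose $N_0(n)$ so that the error in (7) is at most $\varepsilon$ for all these comparators.

Write $R_m=\tilde{\mathbb E}\ell^\circ(f_m,y)$. The constant comparator gives $R_m\le1+2\varepsilon\le2$ for every $m$. By (15), it follows that $\tilde{\mathbb E}d(f_m)\le\varepsilon$. The comparator $Pf_m$ gives

$$R_{m+1}\le\tilde{\mathbb E}\ell^\circ(Pf_m,y)+2\varepsilon. \tag{16}$$

**Step 3: the gain.** The matrix $P$ preserves the simplex and is nonexpansive in $\ell_1$. Hence $d(Pf)\le d(f)$. With $\pi=\pi(f)$,

$$\ell^\circ(f,y)-\ell^\circ(Pf,y)\ge\langle\pi-P\pi,e(y)\rangle-2d(f)\ge\frac2n\sum_t\pi_t(y-t)c_t(x)-\frac1{n^2}-2d(f).$$

The second inequality expands the square and uses that clipping cannot increase the distance to $y\in[0,1]$.

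The sum over $t$ lies in $[-1,1]$. By (4), its two expectations differ by at most $q\lambda=\varepsilon$. Choose each $c_t$ to attain the maximum in $\mathrm{MC}(\hat p_m)$. Then (16) gives

$$R_m-R_{m+1}\ge\frac2n\mathrm{MC}(\hat p_m)-\frac1{n^2}-6\varepsilon=\frac2n\mathrm{MC}(\hat p_m)-\frac3{2n^2}.$$

Sum over $m<M$ and use $R_1-R_M\le2$. The average error is at most $3/(4n)+n/(M-1)=1/n$.

The functional $\mathrm{MC}$ is convex under mixing of predictors, which gives the bound for the random exit. The running time follows from Theorem 2. ∎

## Appendix D: Proofs of the Corollaries

**Corollary 4(a).** Write $\varrho'(y,k_t)=\bar g_t+(y-t)\delta_t$, where

$$\bar g_t=t\varrho'(1,k_t)+(1-t)\varrho'(0,k_t),\qquad\delta_t=\varrho'(1,k_t)-\varrho'(0,k_t).$$

Then $|\delta_t|\le2$, and the optimality of $k_t$ gives $\bar g_t(c(x)-k_t)\ge0$. By convexity,

$$\varrho(y,k_t)-\varrho(y,c(x))\le-\delta_t(y-t)(c(x)-k_t).$$

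Multiply by $\mathbf 1\{\hat p=t\}$, take expectations and sum over $t$. Since $\pm(c-k_t)/2\in\mathcal C$, the result is at most $4\,\mathrm{MC}(\hat p)$. ∎

**Corollary 4(b).** We may assume $\kappa>0$. Extend $F$ outside $[-1,1]$ with slope $\kappa$. For each $t$, choose $v_t$ with $F(v_t)=t$ and $|v_t|\le1+1/\kappa$. Monotonicity and the Lipschitz bound give

$$(F(c)-t)^2\le\kappa(F(c)-t)(c-v_t).$$

Given $x$, the prediction is independent of $y$. So in expectation we may replace $F(c)$ by $y$ on the right. Since $(c-v_t)/(2+1/\kappa)\in\mathcal C$, summing over the events $\{\hat p=t\}$ gives the bound $(2\kappa+1)\mathrm{MC}(\hat p)$. ∎

**Corollary 5.** Put $f_0=0$ and use $\psi=A(x)f_{m-1}+v(x)$ at stage $m$. Its coefficient norm is at most $S(1+\sqrt{2\lambda})$, and $\|\psi-y\|\le\rho\|f_{m-1}-y\|$. Consequently $\|\psi\|\le2+U_m$, so its size is $2/q$.

Choose $N$ and $\gamma$ so that the error in (7) is at most $\varepsilon/(4M)$. Then

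$$\tilde{\mathbb E}\|f_m-y\|^2\le\rho^2\,\tilde{\mathbb E}\|f_{m-1}-y\|^2+\frac{\varepsilon}{2M}.$$

Iterate this inequality and apply (4). ∎

## Appendix E: Proof of Theorem 6

**(a)** Take one stage, $x=y$ uniform on $\{\pm1\}$, $\phi=x$, $h=0$ and $\ell=\frac12(f-y)^2$. The comparator $\psi=x$ has zero risk, and

$$\mathcal L=\tfrac12(VW-1)^2+\tfrac32\|V\|^2+\tfrac\lambda{2N}\|W\|^2.$$

At a minimizer, $V^\top$ and $W$ are parallel, $3\|V\|^2=\lambda\|W\|^2/N$, and $VW=1-\sqrt{3\lambda/N}\ge1/2$. The noise alone contributes risk

$$\|V\|^2=VW\sqrt{\lambda/(3N)}\ge\sqrt{\lambda/(12N)}.$$

Dropping this stage's activity penalty would not help in general. A following stage with $\mu_2=z_1$ imposes the same penalty, plus the constant $\lambda$.

**(b)** Use the same data and first stage without noise. Add a second stage with $\phi_2=0$, $h_2=\sqrt N z_1$ and $\ell_2\equiv0$. Then

$$\mathcal L\ge\tfrac12(VW-1)^2+\tfrac12\|V\|^2+\tfrac12\|W\|^2\ge\tfrac12(VW-1)^2+|VW|.$$

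This exceeds $\mathcal L(0)=1/2$ unless $VW=0$. So the first head has risk $1/2$ at every global minimizer.

**(c)** Let $x$ be uniform on $\{\pm1/\sqrt2\}^2$ and let $y=(x_1,x_1x_2)$. Then $y=x_2e_2e_1^\top y+x_1e_1$, as required. Write $v$ and $v'$ for the two rows of $V_M$.

First restrict to the subspace $v'=0$, on which the second label contributes the constant loss $1/8$. Define

$$j(\mu,v)=\mathbb E_\xi\Psi\Big(\tfrac\lambda{2N}\|\mu\|^2+\tfrac12\big(\langle v,\mu+\xi\rangle-2^{-1/2}\big)^2+\tfrac18\Big)+\tfrac12\|v\|^2.$$

This continuous function exceeds $j(0,0)$ outside a compact set, so it has a minimizer $(\mu^*,v^*)$. By symmetry of the noise, $\mathcal L\ge j(\mu^*,v^*)$ on the subspace. Equality holds at the point $\theta^*$ where all earlier stages have zero weights, $v=v^*$ and $\mu_M=\sqrt2\,x_1\mu^*$. Thus $\theta^*$ is a global minimizer on the subspace, and $\mathcal L(\theta^*)\le\mathcal L(0)\le\lambda$.

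It remains to check the derivatives involving $v'$. On the subspace,

$$\nabla_{v'}\mathcal L=-\mathbb E[x_1x_2\,wz_M].$$

This vanishes at $\theta^*$, because there $(x_1,w,z_M)$ is independent of $x_2$. Its first derivatives along the subspace also vanish:

- Changing $v$ preserves that independence.
- Changing an earlier stage does not affect $z_M$, and affects $w$ only at second order.
- Changing $W_M$ by $\Delta$ contributes $\mathbb E[x_1x_2\,D\Delta\phi_M]$, where $D$ is the Jacobian of $\mathbb E[wz_M\mid x,\mu_M]$ in $\mu_M$. By symmetry, $D$ is the same for both signs of $x_1$, so it is constant. Since $\mathbb E[\phi_M\mid x]$ is affine in $x$, the contribution is zero.

The remaining Hessian block is $I+\tilde{\mathbb E}[(1-qy_2^2)z_Mz_M^\top]\succeq0$. Hence $\theta^*$ is an exact SOSP. Its second output is zero, so its squared error is at least $y_2^2=1/4$. ∎

## References

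[1] W.-B. Kou, G. Zhu, M. Tang, C. Zhang, L. Wu, L. Zhou, Y. Yang. OmniISR: A unified framework for centralized and federated learning via intermediate supervision and regularization. arXiv:2605.20276, 2026.

[2] C.-Y. Lee, S. Xie, P. Gallagher, Z. Zhang, Z. Tu. Deeply-supervised nets. AISTATS, 2015.

[3] C. Szegedy et al. Going deeper with convolutions. CVPR, 2015.

[4] K. Kawaguchi. Deep learning without poor local minima. NeurIPS, 2016.

[5] O. Shamir. Are ResNets provably better than linear predictors? NeurIPS, 2018.

[6] K. Kawaguchi, Y. Bengio. Depth with nonlinearity creates no bad local minima in ResNets. Neural Networks, 2019.

[7] C. Yun, S. Sra, A. Jadbabaie. Are deep ResNets provably better than linear predictors? NeurIPS, 2019.

[8] Q. Nguyen, M. C. Mukkamala, M. Hein. On the loss landscape of a class of deep neural networks with no bad local valleys. ICLR, 2019.

[9] F. Huang, J. Ash, J. Langford, R. Schapire. Learning deep ResNet blocks sequentially using boosting theory. ICML, 2018.

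[10] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

[11] Y. Ren, Y. Dandi, F. Krzakala, J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.

[12] Z. Allen-Zhu, Y. Li. Backward feature correction: How deep learning performs deep (hierarchical) learning. COLT, 2023.

[13] Deep networks learn Gaussian mixtures at near optimal separation. arXiv:2612.17802, 2026.

[14] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.

[15] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS, 2022.

[16] P. Gopalan, M. Kim, O. Reingold. Swap agnostic learning, or characterizing omniprediction via multicalibration. NeurIPS, 2023.

[17] J. Błasiok, P. Gopalan, L. Hu, A. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. ITCS, 2024.

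[18] A. Kalai, R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. COLT, 2009.

[19] A. Gollakota, P. Gopalan, A. Klivans, K. Stavropoulos. Agnostically learning single-index models using omnipredictors. NeurIPS, 2023.

[20] G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.

[21] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[22] R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. COLT, 2015.

[23] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.

[24] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Defending against saddle point attack in Byzantine-robust distributed learning. ICML, 2019.

[25] A. Alemi, I. Fischer, J. Dillon, K. Murphy. Deep variational information bottleneck. ICLR, 2017.

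[26] T. Li, A. Beirami, M. Sanjabi, V. Smith. Tilted empirical risk minimization. ICLR, 2021.

[27] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning, 1992.
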